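# A Half-Moment Threshold for Differentially Private Stochastic Gradient Push with Sparsified Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the communication of DP-CSGP, the private compressed gradient push method of Zhu et al., can be randomly sparsified. Their utility bound $\mathcal O(\sqrt{d\log(1/\delta)}/(\sqrt nJ\epsilon))$ is proved under a condition that keeps at least 98% of the coordinates. For every directed network and every sparsification level, we prove lower and upper bounds with matching exponents in the sample size $J$, the dimension $d$ and the number of rounds. They are governed by one number $\kappa$, the supremum of the orders at which the moments of sparsified gossip decay. With $\Theta(J^2)$ rounds and $J$ large, the utility bound holds if $\kappa>1/2$, although the consensus error has unbounded variance whenever $\kappa<2$. If $\kappa<1/2$, it fails for every step size, even for identical convex losses, and the best utility is $J^{-4\kappa/(1+2\kappa)+o(1)}$.

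## I. Introduction

Decentralized learning lets $n$ nodes, each holding $J$ samples, train a common model without a server by solving

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^J f_i(x;j).
$$

On directed networks, stochastic gradient push [2], [3] is a standard method for this problem. Zhu et al. [1] combine it with error-feedback compression and with Gaussian noise for $(\epsilon,\delta)$-differential privacy. For the resulting algorithm, DP-CSGP, they show that the network average $\bar x^t$ satisfies

$$
U:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x^t)\|^2=\mathcal O\Big(\frac{\sqrt{d\log(1/\delta)}}{\sqrt nJ\epsilon}\Big). \tag{1}
$$

One of their two compressors is $\mathrm{rand}_a$, which keeps a random fraction $a$ of the coordinates. Their theorem requires $a\ge0.98$ on every network, whereas their experiments use $a=0.75$, $0.5$ and $0.1$.

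In this paper, we find the range of $a$ in which (1) is true, and the rate that replaces it elsewhere. Our contributions are as follows.

- **A lower bound for every step size.** We construct a convex loss on which rare bursts of disagreement keep the average iterate away from the minimizer. It works on every network, with common or independent sparsification seeds.
- **An upper bound beyond mean-square stability.** We prove a guarantee with the same exponents that uses only a fractional moment of the consensus error.
- **The resulting thresholds.** They depend on an index $\kappa$ of the network and $a$, for which we give a spectral formula when the seed is common. For $T$ of order $J^2\epsilon^2/\log(1/\delta)$, they are:

| Index | Status of (1) |
|---|---|
| $\kappa>1$ | Holds once $J\epsilon/\sqrt{\log(1/\delta)}\gtrsim d^{1/2}$ |
| $1/2<\kappa\le1$ | Holds, but the sharp exponent of $d$ in this condition becomes $\frac{3-2\kappa}{4\kappa-2}$ |
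| $0<\kappa<1/2$ | Fails; for fixed $d$, restoring it takes $J^{1/\kappa+o(1)}$ rounds |
| $\kappa=0$ | Fails for every polynomial number of rounds |

## II. Related Works

### A. Compressed and private decentralized learning

The compression scheme of DP-CSGP comes from CHOCO-Gossip [4]. Taheri et al. [5] extended it to directed graphs for sufficiently accurate compressors. Toghani and Uribe [6] allow any contractive compressor by replacing the mixing matrix $A$ with $(1-\gamma)I+\gamma A$ for small $\gamma$, and Zhang et al. [7] enlarge the admissible range of $\gamma$ on undirected graphs. Our results apply to these damped matrices too. More recently, Alghunaim and Yuan [8] improved the transient time of compressed decentralized learning, and Berg Thomsen et al. [9] obtained tight strongly convex rates for error feedback with a server.

The optimization guarantees in these works rest on second-moment estimates. For DP-CSGP, no uniform second-moment bound on the consensus error exists when $\kappa<2$ (Remark 1). To our knowledge, its convergence rate in this range was unknown.

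Our lower bound concerns DP-CSGP itself. When every sample loss is smooth, variance reduction gives faster private rates [10].

### B. Heavy tails from multiplicative noise

Power-law tails of random linear recursions go back to Kesten [11]. Wang and Elia [12] found heavy-tailed behavior in averaging over unreliable links once mean-square stability is lost. Data sampling produces such tails in SGD [13], [14] and in decentralized SGD [15]. Our $\kappa$ is the usual tail index of this literature, applied to the sparsifier. What we add is its effect on the optimization rate.

Two proof devices are borrowed. We concatenate matrix products inside an irreducible block as in [16], [17], and we decouple a bias from the current iterate by looking back in time as in [18].

## III. Algorithm and Stability Index

**Network Model.** There are $n\ge2$ nodes on a strongly connected directed graph. The mixing matrix $A$ is non-negative and column-stochastic, with positive diagonal. By [2] (see [1, Proposition 1]), there are a stochastic vector $\phi=A\phi$ and constants $C,\beta>0$ and $\lambda\in(0,1)$ such that

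$$
\|A^t-\phi\mathbf 1^\top\|\le C\lambda^t,\qquad [A^t\mathbf 1]_i\ge\beta\qquad(t\ge0). \tag{2}
$$

**Algorithm.** Starting from $x_i^1=\hat x_i^1=0$, round $t$ of DP-CSGP is

$$
\begin{aligned}
\hat x_i^{t+1}&=\hat x_i^t+\mathrm{rand}_a(x_i^t-\hat x_i^t),\\
w_i^t&=x_i^t-\hat x_i^{t+1}+\textstyle\sum_jA_{ij}\hat x_j^{t+1},\\
z_i^t&=w_i^t/y_i^t,\qquad y^t=A^t\mathbf 1,\\
x_i^{t+1}&=w_i^t-\eta v_i^t,\qquad v_i^t=\nabla f_i(z_i^t;\xi_i^t)+N_i^t .
\end{aligned}
$$

Here $\xi_i^t$ is a uniform sample index and $N_i^t\sim\mathcal N(0,\sigma^2I_d)$. The operator $\mathrm{rand}_a$ keeps a uniformly random set of $ad$ coordinates and zeroes the rest, where $0<a<1$ and $ad$ is an integer. In each round the nodes use either the same set (*common seed*) or independent sets (*independent seeds*). All other draws are independent.

With $\bar x^t=\frac1n\sum_ix_i^t$, column-stochasticity gives

$$
\sum_iy_i^t=n,\qquad \sum_iy_i^tz_i^t=n\bar x^t,\qquad \bar x^{t+1}=\bar x^t-\frac\eta n\sum_iv_i^t. \tag{3}
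$$

**One coordinate.** Fix a coordinate, and let bold letters collect its values across the nodes. Its *mask* $D_t$ is the diagonal 0–1 matrix marking the nodes that transmit it in round $t$. Define a linear map on $\mathbb R^n\times\mathbb R^n$ by

$$
M(D)(\mathbf x,\hat{\mathbf x})=\big(\mathbf x+(A-I)\hat{\mathbf x}^+,\ \hat{\mathbf x}^+\big),\qquad \hat{\mathbf x}^+=D\mathbf x+(I-D)\hat{\mathbf x}.
$$

Then $(\mathbf w^t,\hat{\mathbf x}^{t+1})=M(D_t)(\mathbf x^t,\hat{\mathbf x}^t)$. Every $M(D)$ fixes $(\phi,\phi)$ and preserves the subspace $V=\{(\mathbf x,\hat{\mathbf x}):\mathbf 1^\top\mathbf x=0\}$. Let $\Pi_{t,s}$ be the restriction of $M(D_t)\cdots M(D_{s+1})$ to $V$, and let $\Pi_t=\Pi_{t,0}$. For these products we use the operator norm induced by $\|\cdot\|_\infty$.

**Definition 1 (Stability Index).**

$$
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbb E\|\Pi_t\|^p,\qquad \kappa=\sup\big(\{0\}\cup\{p>0:\Lambda(p)<0\}\big).
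$$

By submultiplicativity, the limit exists and equals the infimum over $t$. By Jensen's inequality, $\Lambda(p)<0$ for all $0<p<\kappa$. The index depends only on $A$, $a$ and the seed model. It is finite, because $M(0)^{j-1}M(I)$ has the eigenvalue $1-j\mu$ on $V$ for each nonzero eigenvalue $\mu$ of $I-A$, and $|1-j\mu|>1$ for large $j$.

The next three statements are proved in the appendix.

**Lemma 1 (Bursts).** For every $p>\kappa$ there is $K$ such that, for all $R\ge2$,

$$
\mathbb P\Big(\max_{t\le K\log R}\|\Pi_t\|\ge R\Big)\ge R^{-p}/K .
$$

**Proposition 1 (Common Seed).** Let $\mathbb P(\tau=j)=a(1-a)^{j-1}$ for $j\ge1$. With a common seed, $\Lambda(p)<0$ if and only if $\mathbb E|1-\tau\mu|^p<1$ for every nonzero eigenvalue $\mu$ of $I-A$.

**Proposition 2 (All Regimes Occur).** On every network and in both seed models, $\kappa$ is continuous in $a\in(0,1)$. It tends to $0$ as $a\to0$ and to $\infty$ as $a\to1$.

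## IV. Theoretical Analysis

We use the objective class of [1], with its constants set to one. Other fixed values change only constant factors, by rescaling $f$, $\eta$ and $\sigma$.

**Assumption 1 (Objectives).** Each $\nabla f_i$ is 1-Lipschitz, $\|\nabla f_i(x;j)\|\le1$ for all $x,i,j$, and $f(0)-\inf f\le1$.

**Assumption 2 (Parameters).** We have $d\ge3$, $T\ge3$, $1\le d\sigma^2\le T$, and $\sigma\ge\sigma_0$ for a fixed $\sigma_0\in(0,1]$.

The privacy calibration in [1, Proposition 2], taken from [19], is

$$
\sigma^2=\frac TH,\qquad H:=\frac{J^2\epsilon^2}{c_2^2\log(1/\delta)}, \tag{4}
$$

and is stated for $\epsilon<c_1T/J^2$, where $c_1,c_2$ are absolute constants. If $\epsilon\le\log(1/\delta)$, this requirement bounds $\sigma$ below by an absolute constant. The shorter horizon $T=H/d$ of [1, Theorem 1] is covered by taking $\sigma_0=d^{-1/2}$. We use (4) only as a choice of noise level and make no new privacy claim.

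Define the following two rates, where the second expressions hold under (4):

$$
\mathcal E=\sqrt{\frac{d\sigma^2}{nT}}=\sqrt{\frac d{nH}},\qquad
\mathcal R_p=\Big(d\,\frac{\sigma^p}{T^p}\Big)^{\frac2{1+2p}}=\Big(\frac{d^2}{(HT)^p}\Big)^{\frac1{1+2p}} .
$$

Thus $\mathcal E$ is the rate in (1). We will use the identity

$$
d\Big(\frac{\sigma}{T\mathcal R_p}\Big)^p=\mathcal R_p^{1/2}. \tag{5}
$$

Below, $c$ and $K$ denote positive constants that depend only on $A$, $a$, the seed model, $p$ and $\sigma_0$. They may change from line to line.

**Theorem 1 (Lower Bound).** Let $p>\kappa$ and let Assumption 2 hold. There is a convex loss satisfying Assumption 1, the same for all nodes and samples, such that for every $\eta>0$,

$$
U\ge c\Big(\mathcal E+\frac{\min\{1,\mathcal R_p\}}{\log^5T}\Big).
$$

*Proof.* **The instance.** Split the coordinates $2,\dots,d$ into sets $I_1,I_2$, each of size at least $d/4$. Write $x'$ for the part of $x$ indexed by $I_1$. Set

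$$
m=\lceil K_0\log T\rceil,\qquad g^2=c_0\max\Big\{\mathcal E,\frac{\min\{1,\mathcal R_p\}}{m^5}\Big\},\qquad \rho=\max\Big\{g,\frac{\sigma_0}{3\sqrt{mn}}\Big\},\qquad \ell=\frac1{2g}.
$$

The constant $K_0$ comes from Lemma 2 below, and $c_0\le1/(32n)$ is a sufficiently small constant. In particular $g\le1/8$ and $\rho\le1/3$.

Let $\operatorname{dist}(x)$ be the Euclidean distance to the cone $\mathcal C=\{x:[x]_1+\|x'\|\le\ell\}$, and let $\psi_\rho(r)=\int_0^r\min\{s,\rho\}\,ds$. Every sample loss is

$$
f(x)=-g[x]_1+\psi_\rho(\operatorname{dist}(x))+\sum_{k\in I_2}\psi_{g/\sqrt d}(|[x]_k|). \tag{6}
$$

The nonlinear terms are Moreau envelopes of convex functions and depend on disjoint coordinates. Hence $f$ is convex and $\nabla f$ is 1-Lipschitz. Also $\|\nabla f\|\le2g+\rho\le3\rho\le1$. We have $f(0)=0$, and $[x]_1\le\ell+\operatorname{dist}(x)$ gives $f\ge-g\ell-g^2/2\ge-1$. So Assumption 1 holds.

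Write $\partial_1f=-g+h$. Outside $\mathcal C$, the gradient of the middle term of (6) is $\min\{\operatorname{dist}(x),\rho\}$ times an outward unit normal of $\mathcal C$. Every such normal has first entry at least $1/\sqrt2$, and $[x]_1+\|x'\|$ is $\sqrt2$-Lipschitz. Therefore

$$
\frac{\min\{\operatorname{dist}(x),\rho\}}{\sqrt2}\le h(x)\le\rho,\qquad \operatorname{dist}(x)\ge\frac{[x]_1-\ell+\|x'\|}{\sqrt2}. \tag{7}
$$

If $[x]_1\le\ell$, then either $x\in\mathcal C$ and $h=0$, or the normal is $(1,x'/\|x'\|,0)/\sqrt2$. In both cases,

$$
[x]_1\le\ell\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge(h-g)^2+h^2\ge g^2/2. \tag{8}
$$

Put $u_t=[\bar x^t]_1-\ell$, $h_t=\frac1n\sum_ih(z_i^t)$ and $\bar N^t=\frac1n\sum_iN_i^t$. By (3),

$$
u_1=-\ell,\qquad u_{t+1}=u_t+\eta(g-h_t)-\eta[\bar N^t]_1. \tag{9}
$$

It suffices to prove $U\ge g^2/16$. We distinguish three ranges of $\eta$.

**Small steps: $\eta\le1/(2Tg^2)$.** Since $h_t\ge0$ and $\eta Tg\le\ell$, (9) bounds $u_t$ above by a centered Gaussian for $t\le T$. Thus $\mathbb P(u_t\le0)\ge1/2$, and (8) gives $U\ge g^2/4$.

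**Large steps: $\eta>1/(2Tg^2)$ and $\eta\ge32ng^2/(d\sigma^2)$.** Let $j=\lceil1/\eta\rceil$. Then $j\le1+T/32\le T/2$ and $jng^2/(d\sigma^2)\le1/16$.

Fix $k\in I_2$ and $t>j$. Since $|\partial_kf|\le g/\sqrt d$, the value $[\bar x^t]_k$ lies within $j\eta g/\sqrt d$ of $[\bar x^{t-j}]_k+Z$, where $Z\sim\mathcal N(0,j\eta^2\sigma^2/n)$ is independent of $\bar x^{t-j}$. Every non-degenerate Gaussian $Z$ satisfies

$$
\sup_x\mathbb P(|Z-x|\le r)\le r/\operatorname{sd}(Z). \tag{10}
$$

As $j\eta\ge1$, we obtain

$$
\mathbb P\Big(|[\bar x^t]_k|<\frac g{\sqrt d}\Big)\le\frac{2j\eta g/\sqrt d}{\eta\sigma\sqrt{j/n}}\le\frac12 .
$$

Outside this event, $(\partial_kf(\bar x^t))^2=g^2/d$. Summing over $k\in I_2$ and $j<t\le T$ gives $U\ge g^2/16$.

**Intermediate steps: $1/(2Tg^2)<\eta<32ng^2/(d\sigma^2)$.** These inequalities force $g^2>\mathcal E/8$, so

$$
g^2=c_0m^{-5}\min\{1,\mathcal R_p\}.
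$$

They also give $\eta\sigma\le32ng^2$. For small $c_0$ it follows that

$$
\rho=\frac{\sigma_0}{3\sqrt{mn}},\qquad \eta\ge\frac1T,\qquad m\eta^2\sigma^2\le\frac14. \tag{11}
$$

Let $\mathcal F_t$ be generated by the rounds before $t$, and let the algorithm continue beyond round $T$ for the analysis. The following estimate, proved in the appendix, shows that bursts in $I_1$ push the first coordinate backwards.

**Lemma 2 (Drift).** There are constants $K_0$ and $c$, independent of $c_0$, such that under (11), on the event $\{u_t\ge-1\}$,

$$
\mathbb E\Big[\sum_{s=t}^{t+m-1}h_s\ \Big|\ \mathcal F_t\Big]\ge c\,m^{-3/2}\min\{1,d(\eta\sigma)^p\}.
$$

Since $2g^2\le\mathcal R_p$, we have $\eta\ge1/(T\mathcal R_p)$. By (5), the right side of Lemma 2 is at least $c\,c_0^{-1/2}mg$, which exceeds $2mg$ for small $c_0$. Hence

$$
\mathbb E[u_{t+m}-u_t\mid\mathcal F_t]\le-\eta mg\qquad\text{on }\{u_t\ge-1\}.
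$$

Moreover $|g-h_s|\le\rho$, so for all $j\le m$,

$$
\mathbb E(u_{t+j}-u_t)^2\le2\eta^2m^2\rho^2+\frac{2m\eta^2\sigma^2}n\le\frac{4m\eta^2\sigma^2}n=:\Sigma .
$$

The function $\Phi(u)=(u+1)_+^2$ satisfies $\Phi(u+r)\le\Phi(u)+2(u+1)_+r+r^2$. Therefore

$$
\mathbb E\Phi(u_{t+m})\le\mathbb E\Phi(u_t)-2\eta mg\,\mathbb E(u_t+1)_++\Sigma .
$$

Because $u_1\le-1$, we also have $\mathbb E\Phi(u_t)\le\Sigma$ for $t\le m$. Summing over $t\le T$ yields

$$
\frac1T\sum_{t=1}^T\mathbb P(u_t>0)\le\frac{(T+m)\Sigma}{2\eta mgT}\le64(1+m)g\le\frac12 ,
$$

where the last step uses $g\le\sqrt{c_0}\,m^{-5/2}$. Now (8) gives $U\ge g^2/4$. ∎

The next theorem shows that the exponents in Theorem 1 cannot be improved.

**Theorem 2 (Upper Bound).** Let $0<p<\kappa$ with $p\le1$, and let Assumptions 1 and 2 hold. With $\eta=1/(T(\mathcal E+\mathcal R_p))$,

$$
U\le4\mathcal E+K\mathcal R_p .
$$

*Proof.* Let $B=d(\eta\sigma)^p$. By (5), $B^2\le\mathcal R_p$. Since $U\le1$, we may assume $\mathcal R_p\le(\sigma_0/4)^{2p}$. Then $\eta\sigma\le\sigma_0/4$, which gives

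$$
\eta\le1/4,\qquad \eta\le\sqrt d\,\eta\sigma\le B.
$$

**Consensus error.** For coordinate $k$, unrolling the recursion gives

$$
(\mathbf w^t,\hat{\mathbf x}^{t+1})=-\eta\sum_{s<t}M(D_t)\cdots M(D_{s+1})(\mathbf v^s,0).
$$

Write $(\mathbf v^s,0)=(\mathbf 1^\top\mathbf v^s)(\phi,\phi)+e^s$, where $e^s\in V$ and $\|e^s\|_\infty\le(n+1)\|\mathbf v^s\|_\infty$. With $(\cdot)_1$ denoting the first component of a pair, (3) gives

$$
\mathbf w^t-[\bar x^t]_k\,y^t=-\eta\sum_{s<t}\Big((\Pi^{(k)}_{t,s}e^s)_1+(\mathbf 1^\top\mathbf v^s)(\phi-y^t/n)\Big).
$$

By (2) and the gradient bound,

$$
\max_i|[z_i^t-\bar x^t]_k|\le K\eta\sum_{s<t}\Gamma^{(k)}_{t,s},\qquad
\Gamma^{(k)}_{t,s}=\big(\|\Pi^{(k)}_{t,s}\|+\lambda^{t-s}\big)\big(1+\max_i|[N_i^s]_k|\big).
$$

The two factors of $\Gamma^{(k)}_{t,s}$ are independent. Since $\Lambda(p)<0$, there is $\theta<1$ with $\mathbb E(\Gamma^{(k)}_{t,s})^p\le K\theta^{t-s}\sigma^p$.

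**Gradient bias.** Let $b^t=\frac1n\sum_i(\nabla f_i(z_i^t)-\nabla f_i(\bar x^t))$. Boundedness, smoothness and the subadditivity of $r\mapsto r^p$ give

$$
\|b^t\|\le\min\{2,\max_i\|z_i^t-\bar x^t\|\}\le K\eta^p\sum_{k=1}^d\sum_{s<t}(\Gamma^{(k)}_{t,s})^p. \tag{12}
$$

In particular $\mathbb E\|b^t\|^2\le2\,\mathbb E\|b^t\|\le KB$.

This estimate alone would leave an error of order $B$. To reach $B^2$, we use the fact that a burst is independent of the iterate at the time it starts. For $s<t$,

$$
\|\nabla f(\bar x^t)\|\le\|\nabla f(\bar x^s)\|+Y_{t,s},\qquad Y_{t,s}=\eta\sum_{r=s}^{t-1}(1+\|\bar N^r\|).
$$

The variable $\Gamma^{(k)}_{t,s}$ is independent of $\bar x^s$. The variable $Y_{t,s}$ depends only on the Gaussian noise, and $(\mathbb EY_{t,s}^2)^{1/2}\le2(t-s)B$. Factoring out the masks and applying Cauchy–Schwarz to the noise, we obtain

$$
\mathbb E\big[\|\nabla f(\bar x^t)\|(\Gamma^{(k)}_{t,s})^p\big]\le K\theta^{t-s}\sigma^p\big(\mathbb E\|\nabla f(\bar x^s)\|+(t-s)B\big).
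$$

Combining this with (12) and Jensen's inequality gives

$$
\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla f(\bar x^t)\|\,\|b^t\|\big]\le KB(\sqrt U+B). \tag{13}
$$

**Descent.** Given the past and the masks of round $t$, the vector $\frac1n\sum_iv_i^t$ has mean $\nabla f(\bar x^t)+b^t$ and variance at most $(1+d\sigma^2)/n\le2d\sigma^2/n$. By smoothness,

$$
\begin{aligned}
\mathbb Ef(\bar x^{t+1})\le{}&\mathbb Ef(\bar x^t)-\eta(1-\eta)\mathbb E\|\nabla f(\bar x^t)\|^2+\eta\,\mathbb E\big[\|\nabla f(\bar x^t)\|\|b^t\|\big]\\
&+\eta^2\,\mathbb E\|b^t\|^2+\eta^2d\sigma^2/n .
\end{aligned}
$$

Sum over $t$, divide by $\eta T$, and use (13) and $\eta\le\min\{1/4,B\}$. This yields

$$
\tfrac34U\le\frac1{\eta T}+\eta T\mathcal E^2+KB\sqrt U+KB^2 .
$$

Finally, $KB\sqrt U\le U/4+K^2B^2$, $\eta T\mathcal E\le1$ and $B^2\le\mathcal R_p$ give the claim. ∎

Let $U^*$ be the infimum over $\eta$ of the worst-case value of $U$ under Assumption 1, with the noise (4).

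**Corollary 1 (Thresholds).** Fix $A$, $a$ and the seed model.

1. *Utility.* Fix $d,\epsilon,\delta$, and let $J\to\infty$ with $H/d\le T=\mathcal O(J^2)$. If $\kappa>1/2$, then $U^*=\Theta(\mathcal E)$. If $\kappa\le1/2$, then $U^*=J^{-4\kappa/(1+2\kappa)+o(1)}$.
2. *Rounds.* Fix $d,\epsilon,\delta$, and let $J\to\infty$ with $T=\lceil J^\nu\rceil$, $\nu>2$. Then $U^*=\Theta(\mathcal E)$ if $\nu\kappa>1$, and $U^*/\mathcal E\to\infty$ if $\nu\kappa<1$.
3. *Samples.* Let $T=\lceil H\rceil$. If $\kappa>1$, then $U^*=\Theta(\mathcal E)$ uniformly over $H\ge d$. If $1/2<\kappa\le1$, let $H=d^\nu$ with $\nu>1$ and $d\to\infty$. Then $U^*=\Theta(\mathcal E)$ if $\nu>\frac{3-2\kappa}{2\kappa-1}$, and $U^*/\mathcal E\to\infty$ if $\nu<\frac{3-2\kappa}{2\kappa-1}$.

*Proof.* In the first two parts, $\mathcal E\asymp1/J$ and $\mathcal R_p\asymp J^{-(2+\nu)p/(1+2p)}$, with $\nu=2$ in the first. In the third part, $\mathcal R_1\le(d/H)^{2/3}\le\sqrt n\,\mathcal E$. For $H=d^\nu$ we have $\mathcal E\asymp d^{(1-\nu)/2}$ and $\mathcal R_p\asymp d^{(2-2\nu p)/(1+2p)}$. Apply Theorem 1 with $p$ slightly above $\kappa$. Apply Theorem 2 with $p$ slightly below $\kappa$, or with $p=1$ if $\kappa>1$. If $\kappa=0$, use $U\le1$ instead. ∎

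**Remark 1 (Unbounded Variance).** Suppose $\kappa<p<2$ and all losses are zero. The burst construction in the proof of Lemma 2, with $t=1$ and arbitrary large $R$, gives

$$
\sum_{s\le K\log R}\sum_i\mathbb E\|w_i^s\|^2\ge c\,\eta^2\sigma^2R^{2-p}.
$$

Since $\mathbb E\|\bar x^s\|^2$ grows only linearly in $s$, the mean-square consensus error is unbounded in time. Thus, for $1/2<\kappa<2$, the bound (1) is true although the consensus estimate used to prove it in [1] cannot be extended.

**Remark 2 (Non-Private Learning).** Neither theorem uses (4). For fixed $d$ and $\sigma$ satisfying Assumption 2, they show that the method of [5], with $\mathrm{rand}_a$ and Gaussian gradient noise, has tuned worst-case rate $T^{-\min\{1/2,\,2\kappa/(1+2\kappa)\}+o(1)}$.

## V. Examples

Both examples use a common seed. For comparison, [1, Theorem 1] assumes

$$
1-a\le\Big[10\big(1+\|A-I\|_2^2\big)\Big(1+\frac{4C^2}{(1-\lambda)^2}\Big)\Big]^{-1}.
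$$

Taking $t=0$ in (2) gives $C\ge1$, so this condition always forces $a\ge0.98$.

### A. Complete graph

For $A=\frac1n\mathbf 1\mathbf 1^\top$, the only nonzero eigenvalue of $I-A$ is $1$. The condition in Proposition 1 becomes $(1-a)\mathbb E\tau^p<1$.

| Property | Range of $a$ |
|---|---|
| Mean-square stability, $\kappa>2$ | $a>2/3$ |
| $\kappa>1$ | $a>1/2$ |
| $\kappa>1/2$ | $a\sum_{j\ge1}(1-a)^j\sqrt j<1$, numerically $a\gtrsim0.360$ |
| $\kappa>0$ | every $a>0$ |

By the last row, the unmodified algorithm attains (1) on this graph at every sparsification level, given polynomially many rounds.

### B. Directed exponential graph

The experiments in [1] use a ten-node exponential graph, without specifying the weights or whether the nodes share a seed. Take edges $i\to i+1,i+2,i+4,i+8\pmod{10}$, self-loops, and weights $1/5$. The nonzero eigenvalues of $I-A$ are $1$, $2/5$ and $1+\frac25e^{2\pi\mathrm ij/5}$ for $1\le j\le4$.

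Numerical evaluation of Proposition 1 gives $\kappa\approx1.8$ at $a=0.75$, $\kappa\approx0.10$ at $a=0.5$, and $\kappa=0$ at $a=0.1$. The three tested levels thus lie in three different regimes. At the first, (1) holds despite unbounded variance. At the second, the utility with $\Theta(J^2)$ rounds is about $J^{-0.35}$. At the third, there is no polynomial rate. These are worst-case statements, not predictions for the training tasks of [1].

## VI. Conclusion

We have shown that the utility bound of DP-CSGP under random sparsification extends down to the half-moment threshold $\kappa=1/2$ and no further. We have also found the exact exponents of the utility, the number of rounds and the sample size. At the threshold itself, the bounds agree up to a subpolynomial factor. We did not optimize the dependence of the constants on the network, and we did not treat time-varying step sizes or nonlinear quantizers.

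## Appendix

We first record a reduction. Suppose that all possible maps $M(D)$ are block upper triangular in some basis of $V$ or of its complexification. Then

$$
\Lambda(q)<0\iff\mathbb E\|P_t\|^q\to0\ \text{ for every diagonal block }P_t\text{ of }\Pi_t. \tag{14}
$$

The forward direction follows from $\|P_t\|\le K\|\Pi_t\|$. Conversely, fix $t$ for which the norm of the block-diagonal part of $\Pi_t$ has $q$-th moment below one. Rescaling the blocks of the basis makes the off-diagonal part arbitrarily small. Hence $\mathbb E\|\Pi_t\|^q<1$ in some operator norm, and $\Lambda(q)<0$.

We also note that $M(I)^j(\mathbf x,\hat{\mathbf x})=(A^j\mathbf x,A^{j-1}\mathbf x)$. By (2), $\|M(I)^j\|\le K\lambda^j$ on $V$.

### A. Proof of Lemma 1

Fix $\kappa<q<q'<p$. Choose a real block triangular form in which each diagonal block is irreducible, meaning that its possible values have no common proper nonzero invariant subspace. By (14), some block $P_t$ has $\mathbb E\|P_t\|^q\not\to0$. Let $S=\sup_{t\ge0}\|P_t\|$.

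We claim that $\mathbb ES^q=\infty$. Suppose not. The end of the first run of $j$ masks equal to $I$ is an almost surely finite stopping time. After it, $\|P_t\|\le S_j\cdot K\lambda^j\cdot S$, where $S_j$ has the law of $S$. This bound tends to zero in probability as $j\to\infty$, so $\|P_t\|\to0$ almost surely. Dominated convergence then contradicts the choice of the block.

Consequently $\mathbb P(S>r)>r^{-q'}$ for arbitrarily large $r$. For each such $r$ there is $t_r$ with

$$
\mathbb P\Big(\max_{t\le t_r}\|P_t\|\ge r\Big)\ge r^{-q'}.
$$

Let $\mathcal W$ be the finite set of products of at most $2n$ possible one-step values of the block, including the empty product. By irreducibility, $\{Wv:W\in\mathcal W\}$ spans the block's space for each $v\ne0$. By compactness,

$$
\max_{W\in\mathcal W}\|PWv\|\ge c\|P\|\|v\|\qquad\text{for all matrices }P\text{ and vectors }v.
$$

Thus, for each $v$, some fixed $W\in\mathcal W$ satisfies $\max_{t\le t_r}\|P_tWv\|\ge cr\|v\|$ with probability at least $r^{-q'}/|\mathcal W|$. The initial masks produce $W$ with probability bounded below. Hence

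$$
\mathbb P\Big(\max_{t\le t_r+2n}\|P_tv\|\ge cr\|v\|\Big)\ge c'r^{-q'},
$$

with $c,c'$ independent of $r$ and $v$.

Fix $r$ so large that $\varrho:=cr\ge2$ and $c'r^{-q'}\ge\varrho^{-p}$. By the strong Markov property, $\|P_t\|$ reaches $\varrho^j$ within $j(t_r+2n)$ rounds with probability at least $\varrho^{-pj}$. Since $\|P_t\|\le K\|\Pi_t\|$, taking $j=\lceil\log_\varrho(KR)\rceil$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $R=48n^2/(\eta\sigma)$. By (11), $2\le R\le48n^2T/\sigma_0$. Choose $K_0$ so that the time bound in Lemma 1 is at most $m-2$ for all such $R$. We condition on $\mathcal F_t$ throughout.

**A burst in some coordinate.** For $k\in I_1$, let $\Omega_k$ be the event that coordinate $k$ has mask $I$ in round $t+1$ and that $\|\Pi^{(k)}_{s,t+1}\|\ge R$ for some $s\le t+m-1$. By Lemma 1, these events have a common probability $\pi\ge c(\eta\sigma)^p$.

In one draw of $\mathrm{rand}_a$, each keep/drop pattern of two coordinates has probability at most $d/(d-1)$ times the product of its marginals. The events involve at most $nm$ draws. If $d>nm$, it follows that $\mathbb P(\Omega_k\cap\Omega_l)\le e\pi^2$ for $k\ne l$. The second-moment inequality then gives $\mathbb P(\bigcup_k\Omega_k)\ge|I_1|\pi/(1+e|I_1|\pi)$. If $d\le nm$, the union has probability at least $\pi\ge d\pi/(nm)$. In both cases,

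$$
\mathbb P\Big(\bigcup_{k\in I_1}\Omega_k\Big)\ge\frac cm\min\{1,d(\eta\sigma)^p\}. \tag{15}
$$

**The noise excites the burst.** Condition also on all masks of rounds $t,\dots,t+m-1$, and suppose that $\Omega_k$ holds. The iterates in this window are now fixed affine functions of the inputs $v_j^r$. Let $\mathbb P_0$ be the law under which these inputs are independent $\mathcal N(0,\sigma^2I_d)$ vectors.

Choose $(\mathbf x,\hat{\mathbf x})\in V$ of sup-norm one whose image under $\Pi^{(k)}_{s,t+1}$ reaches sup-norm $R$ in the window, and take the first such $s$. Each entry of the second component is copied from the preceding state. So the large entry lies in the first component, say at node $i$.

Let $\varphi$ be the linear functional that reads this entry of $M(D_s)\cdots M(D_{t+2})$. Then $|\varphi(\mathbf x,\hat{\mathbf x})|\ge R$. Because the mask in round $t+1$ is $I$,

$$
(\mathbf x^{t+2},\hat{\mathbf x}^{t+2})=\text{const}-\eta\,(A\mathbf v^t+\mathbf v^{t+1},\ \mathbf v^t).
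$$

The input pair $(\mathbf v^t,\mathbf v^{t+1})=(\hat{\mathbf x},\mathbf x-A\hat{\mathbf x})$ has Euclidean norm at most $3n$ and makes the last bracket equal to $(\mathbf x,\hat{\mathbf x})$. Hence, under $\mathbb P_0$, the variable $[w_i^s]_k$ is Gaussian with standard deviation at least $\eta\sigma R/(3n)=16n$. Later inputs only add independent variance.

Define

$$
\mathcal B=\big\{|[w_i^s]_k|\ge4n,\ u_s\ge-2\big\}.
$$

By (10), the first condition fails with $\mathbb P_0$-probability at most $1/4$. By $u_t\ge-1$, (11) and Chebyshev's inequality, so does the second. Thus $\mathbb P_0(\mathcal B)\ge1/2$.

**The gradients cannot suppress it.** Under the true conditional law $\mathbb P$, the input $v_j^r$ is shifted by $\nabla f(z_j^r)$. This shift is determined by earlier inputs and has norm at most $3\rho$. The likelihood ratio is

$$
\mathcal L=\frac{d\mathbb P_0}{d\mathbb P}=\prod_{r,j}\exp\Big(-\frac{\langle\nabla f(z_j^r),N_j^r\rangle}{\sigma^2}-\frac{\|\nabla f(z_j^r)\|^2}{2\sigma^2}\Big).
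$$

Successive conditioning gives $\mathbb E\mathcal L^2\le\exp(9mn\rho^2/\sigma^2)\le e$. By Cauchy–Schwarz, $\mathbb P(\mathcal B)\ge\mathbb P_0(\mathcal B)^2/e\ge1/(4e)$.

**The resulting push.** On $\mathcal B$, (3) and (7) give

$$
\sum_j\frac{y_j^s}n\operatorname{dist}(z_j^s)\ge\frac1{\sqrt2}\Big(u_s+\frac{|[w_i^s]_k|}n\Big)\ge\sqrt2 .
$$

The weights $y_j^s/n$ sum to one, so some node is at distance at least $\rho$ from $\mathcal C$. By (7), $h_s\ge\rho/(\sqrt2n)\ge cm^{-1/2}$. All other $h_r$ are non-negative. Multiplying by $1/(4e)$ and by (15) proves the lemma. ∎

### C. Proof of Proposition 1

With a common seed, the masks are $I$ and $0$. Let $V_0=\{\mathbf x:\mathbf 1^\top\mathbf x=0\}$. Then $V$ is the direct sum of the invariant subspaces $V_0\times V_0$ and $\mathbb R(0,\phi)$. On the second, $M(I)=0$ and $M(0)=1$, so all moments decay.

Triangularizing $I-A$ on $V_0$ over $\mathbb C$ gives, for each nonzero eigenvalue $\mu$, the diagonal blocks

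$$
M(I)=\begin{pmatrix}1-\mu&0\\1&0\end{pmatrix},\qquad M(0)=\begin{pmatrix}1&-\mu\\0&1\end{pmatrix}.
$$

If the transmissions up to round $t$ occur at $t_1<\dots<t_r$, the product of these blocks is

$$
P_t=\prod_{j=1}^{r-1}\big(1-(t_{j+1}-t_j)\mu\big)\begin{pmatrix}1-(t+1-t_r)\mu\\1\end{pmatrix}\begin{pmatrix}1&-(t_1-1)\mu\end{pmatrix}.
$$

The rank-one matrix has norm between $1$ and $Kt_1(t+1-t_r)$. With no transmission, which has probability $(1-a)^t$, we have $\|P_t\|\le Kt$.

Now sum over $t$ and over all transmission times. The probabilities factor over the gaps. The two end gaps contribute a finite positive factor, and each inner gap contributes $\mathbb E|1-\tau\mu|^p$. Therefore $\sum_t\mathbb E\|P_t\|^p<\infty$ exactly when $\mathbb E|1-\tau\mu|^p<1$. A submultiplicative sequence is summable exactly when it tends to zero, so (14) finishes the proof. ∎

### D. Proof of Proposition 2

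**Continuity.** For $p>\kappa$ we have $\Lambda(p)>0$. Otherwise $\sum_{t\le K\log R}\mathbb E\|\Pi_t\|^p\le R^{o(1)}$, and Markov's inequality contradicts Lemma 1 for an exponent in $(\kappa,p)$.

Changing $a$ to a nearby $a'$ changes the probability of each mask sequence of length $t$ by a factor $e^{\mathcal O(t|a-a'|)}$. Hence $\Lambda(p)$ is continuous in $a$. Since it is strictly negative for $0<p<\kappa$ and strictly positive for $p>\kappa$, the index is continuous too.

**The limit $a\to1$.** Choose $j$ with $\|M(I)^j\|<1$. For each $p$, we have $\mathbb E\|\Pi_j\|^p\to\|M(I)^j\|^p<1$. So $\kappa\to\infty$.

**The limit $a\to0$.** With a common seed, $\mathbb E|1-\tau\mu|^p\to\infty$ for each $p>0$, and Proposition 1 applies.

For independent seeds, let $\alpha=\min_i(1-A_{ii})>0$ and assume $a\le\alpha^2/(8n)$. Call a state *stretched* if $\mathbf x\ne0$ and $\|\hat{\mathbf x}\|_\infty\le\frac\alpha{2n}\|\mathbf x\|_\infty$.

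Suppose that in a stretched state only one node $i$ transmits, and that $|\mathbf x_i|=\|\mathbf x\|_\infty=:r$. Then $\|\hat{\mathbf x}^+\|_\infty=r$ and $|[(A-I)\hat{\mathbf x}^+]_i|\ge\alpha r/2$. After $j\ge1/a$ rounds with no further transmission, counting this round,

$$
\|\mathbf x\|_\infty\ge(j\alpha/2-1)r\ge\frac{\alpha r}{4a}.
$$

The state is then stretched again, and stays so until the next transmission.

Given its time, the next nonzero mask selects exactly the required node with probability at least $2^{-n}/n$. The following $\lceil1/a\rceil-1$ rounds are silent with probability at least $4^{-n}$. Starting from a nonzero state of $V$ with $\hat{\mathbf x}=0$ and repeating $l$ times gives

$$
\mathbb P\Big(\sup_t\|\Pi_t\|\ge\big(\tfrac{\alpha}{4a}\big)^l\Big)\ge(n8^n)^{-l}.
$$

For $0<p<\kappa$, we have $\mathbb E\sup_t\|\Pi_t\|^p\le\sum_t\mathbb E\|\Pi_t\|^p<\infty$. This forces $(\alpha/(4a))^p\le n8^n$, so $\kappa\to0$. ∎
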